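# On Two-source Networks: Doubly Exponential Capacity Polygons, Converse Length, and Embedded Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case size of a computed network coding rate region is investigated as a function of $N$, the number of sources plus hyperedges (sinks are not counted). For all large $N$, a two-source network of size at most $N$ and a choice of edge capacities are constructed for which the capacity region equals the Shannon outer bound, is achieved by vector linear codes over every finite field, and is a polygon with at least $2^{2^N/N^6}$ sides. No Shannon outer bound at this size has more than $2^{N^2 2^N}$ faces, so the exponent is determined up to a polynomial factor. Nearly all sides of the polygon are shown to require $2^N/\mathrm{poly}(N)$ Shannon inequalities in any Shannon-type converse on the network's variables. Finally, the upward closure of any $d$-coordinate projection of a linear system with $m$ variables and $m$ three-term inequalities, in a standard normal form, is realized as a section of the rate region of a network of size $d+\log_2 m+O(\log\log m)$.

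## I. Introduction

The rate region of a network under network coding is a projection of a constrained region of entropic vectors [2]. Li, Weber, and Walsh [1] built a computational agenda on this fact. They replace the entropy region by polyhedral inner and outer bounds, project both, and obtain the rate region whenever the projections agree. In this way they solved all 744,119 minimal networks with $K$ sources and $L$ hyperedges in their list of sizes $N=K+L\le5$. Each has a tight Shannon outer bound that is achieved by linear codes.

This paper asks how far that agenda can be carried, even where the bounds agree. The computation passes through a space of dimension about $2^N$, but its answer lies in dimension $N$. With two sources and fixed edge capacities, the answer is a polygon. One might therefore hope that better projection algorithms, such as those in [3], could bring the total cost down to $2^{\mathrm{poly}(N)}$. We show that they cannot, because the polygon itself can have $2^{2^N/\mathrm{poly}(N)}$ sides. This is essentially as many as any projection of the Shannon cone can have.

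Earlier work gives other indications of difficulty. Chan and Grant [5], building on Matúš [6], showed that capacity regions need not be polyhedral, and Kamath *et al.* [7] showed that two unicast sessions are as hard as many. Those results expose the limits of Shannon inequalities and linear codes, whereas our question concerns the size of the answer when both suffice. Loho, Padrol, and Poullot [8] proved that the submodular cone has at least $2^{2^{N-2}}$ extreme rays, but this count is made before projection. The explicit families of polyhedral rate regions known to us have at most $2^{\mathrm{poly}(N)}$ facets.

The closest model to ours is the combination network with two nested messages studied by Saeedi Bidokhti, Prabhakaran, and Diggavi [9]. For up to three receivers that want only the common message, they express the capacity region as a linear feasibility problem and prove the converse by submodularity. We obtain a characterization of this kind for a family with exponentially many such receivers.

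After reviewing the model in §II, we show in §III how a network with about $\log_2 m$ edges can enforce a linear program with $m$ variables. The variables are stored in subsets of edges, and the constraints are imposed by sinks. In §IV we apply this to a program that repeatedly folds an interval. Folding is a known way to obtain many corners from few constraints [10], [12], and our program uses the sawtooth expansion of a parabola found in [11]. General linear systems are embedded in §V, and §VI lists open problems.

Two restrictions apply throughout. As in [1], size does not count sinks, and our networks have exponentially many. Also, we prove that the bounds agree only when the first source rate is small relative to certain edge capacities. This covers the entire polygon in §IV, but not the entire cone of source rates and capacities.

## II. Background: Network Model, Rate Region, and Bounds

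### A. Rate Region and Bounds

A $(K,L)$ network $\mathsf A$ is a directed acyclic hypergraph with independent sources $Y_1,\dots,Y_K$ and $L$ hyperedges, called edges for short. Each edge carries a function of the inputs of its tail node. Each sink receives some of the $N=K+L$ variables and demands some sources. We identify an edge with its variable. Source rates are denoted by $\boldsymbol\omega=[\omega_s]$ and capacities by $\mathbf r=[R_e]$, and $R(\mathcal F)=\sum_{e\in\mathcal F}R_e$. If every edge is encoded directly from all sources and sinks receive only edges, the network is an *independent distributed source coding* (IDSC) instance.

The Shannon cone $\Gamma_N$ consists of the nondecreasing submodular set functions $h$ on the $N$ variables with $h(\emptyset)=0$. We write $h(\mathcal X|\mathcal Z)=h(\mathcal X\cup\mathcal Z)-h(\mathcal Z)$ and $I(\mathcal X;\mathcal Y|\mathcal Z)=h(\mathcal X|\mathcal Z)-h(\mathcal X|\mathcal Y\cup\mathcal Z)$.

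The network constraints $\mathcal L_{\mathsf A}$ consist of the $L$ inequalities $h(e)\le R_e$ and of equations for source independence, encoding, and decoding. Setting $\omega_s=h(Y_s)$, we use the following convex cones of vectors $(\boldsymbol\omega,\mathbf r)$ from [1].

- $\mathcal R_c(\mathsf A)$ is the rate region, the closure of the vectors achievable with vanishing error.
- $\mathcal R_o(\mathsf A)$ is the Shannon outer bound, the projection of $\Gamma_N\cap\mathcal L_{\mathsf A}$.
- $\mathcal R_q^{N'}(\mathsf A)$ is obtained by replacing $\Gamma_N$ with the conic hull of the rank functions of matrices over $\mathbb F_q$ whose $N'$ columns are divided among the variables.
- $\mathcal R_q(\mathsf A)=\bigcup_{N'}\mathcal R_q^{N'}(\mathsf A)$ is the vector linear inner bound.

They satisfy $\mathcal R_q^{N'}\subseteq\mathcal R_q\subseteq\mathcal R_c\subseteq\mathcal R_o$ [1, §II]. For fixed capacities we write
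$$\mathcal C_l(\mathsf A,\mathbf r)=\{\boldsymbol\omega:(\boldsymbol\omega,\mathbf r)\in\mathcal R_l(\mathsf A)\},$$
and we call $\mathcal C_c$ the capacity region.

### B. Upper Bounds on the Size of a Region

The following count is standard; see, e.g., [14].

**Lemma 1.** An affine image of a polyhedron defined by $k$ inequalities and any number of equations has at most $2^k$ nonempty faces. In particular, for a network of size $N$, the cone $\mathcal R_o$ and each of its affine sections have at most $2^{N^22^N}$ nonempty faces.

*Proof:* The preimage of a face is a face, and a nonempty face is determined by the inequalities that are tight on it. The cone $\Gamma_N$ is defined by $N+\binom N2 2^{N-2}$ elemental inequalities [13], and $\mathcal L_{\mathsf A}$ adds $L$ more. The total is at most $N^22^N$. ∎

We also use the fact that an affine section of a polyhedron has no more facets than the polyhedron itself.

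With a single source, the multicast theorem [4] describes the rate region by nonnegativity and cut inequalities $\omega_1\le R(\mathcal F)$. There are then at most $2^L+N$ facets, so doubly exponential growth needs at least two sources.

## III. Networks Built from Cell Systems

We first define a class of linear programs, then assign sets of edges to their variables, and finally determine the rates that the resulting network supports.

### A. Definition of Cell Systems and Layouts

**Definition 1 (Cell system).** A cell system consists of a finite set $\mathcal V$ of *cells* and a finite list $\Lambda$ of *links*. Each cell $v$ has three *ports* $(v,0),(v,1),(v,2)$. A link is a single port, or a pair of ports of two different cells. An $\varepsilon$*-load* is a function $\ell$ on the ports such that
$$\ell(v,1),\ \ell(v,2)\in[0,\varepsilon],\qquad \ell(v,0)=3\varepsilon-\ell(v,1)-\ell(v,2).$$
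We call $\ell(v,1)$ and $\ell(v,2)$ the *inputs* of $v$, and write $\sigma(v)$ for their sum. For a link $\lambda$, let $\ell(\lambda)=\sum_{p\in\lambda}\ell(p)$. A *budget* for $\lambda$ is an upper bound imposed on $\ell(\lambda)$.

**Definition 2 (Layout).** An $(n,\chi,s)$ layout uses $L_0=n+\chi(s+4)$ *core edges*. These are $n$ *address edges* and $\chi$ disjoint *blocks*. Each block has $s$ *tag edges* and four *local edges* $a_1,a_2,b_1,b_2$. Every cell $v$ is assigned a block, a set $\mathcal P_v$ of address edges, and a nonempty set $\mathcal T_v$ of tag edges of its block. With $\mathcal D_v=\mathcal P_v\cup\mathcal T_v$, we require:

- **(L1)** the two cells of a two-port link have different blocks;
- **(L2)** the union of the sets $\mathcal D_v$ over the cells of a link contains $\mathcal D_u$ only if $u$ is one of those cells.

Few tag edges are needed when linked cells have nearby addresses. The proof uses the checksum of Graham and Sloane [15].

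**Lemma 2.** Suppose the cells are given colors from a set of size $\chi$ and addresses $\mathcal P_v\subseteq\{1,\dots,n\}$, where $n\ge1$. Suppose that linked cells have different colors, that their addresses have symmetric difference of size at most one, and that at most $k$ cells share any address. If $\binom{s}{\lfloor s/2\rfloor}\ge kn(n+1)$, then an $(n,\chi,s)$ layout exists.

*Proof:* Use one block per color. Label $v$ by three numbers: $|\mathcal P_v|$, the sum of the elements of $\mathcal P_v$ modulo $n$, and the index of $v$ among the cells with its address. There are at most $kn(n+1)$ labels. Encode them as distinct $\lfloor s/2\rfloor$-subsets of the tag edges in each block, and let $\mathcal T_v$ encode the label of $v$. Condition (L1) holds.

For (L2), suppose $\mathcal D_u$ lies in the union associated with a link. Then $\mathcal T_u\subseteq\mathcal T_v$ for a cell $v$ of the link, so $u$ and $v$ have the same label. The sets $\mathcal P_u$ and $\mathcal P_v$ have equal size and lie in a set of size at most $|\mathcal P_v|+1$. They are therefore equal or differ by one exchange of elements. An exchange changes the sum modulo $n$, so they are equal. The third entry of the label now gives $u=v$. ∎

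### B. Rate Region of the Associated Network

**Definition 3 (Cell network).** Fix a cell system and a layout. The network has two sources $Y_1,Y_2$. Its edges are the core edges, an edge $e_0$, and some *helper edges*. The address edges leave a node that receives only $Y_2$. All other edges leave a node that receives both sources. For a cell $v$, using the local edges of its block, put
$$\mathcal S_{(v,1)}=\mathcal D_v\cup\{a_1\},\quad \mathcal S_{(v,2)}=\mathcal D_v\cup\{a_2\},\quad \mathcal S_{(v,0)}=\mathcal D_v\cup\{a_1,a_2,b_1,b_2\}.$$
There are three kinds of sinks.

i) One sink receives $e_0$ and demands $Y_1$.

ii) For each cell $v$, three sinks demand $Y_1$. They receive $\mathcal D_v\cup\{a_1,a_2\}$, $\mathcal D_v\cup\{a_1,b_1\}$, and $\mathcal D_v\cup\{a_2,b_2\}$, respectively.

iii) For each link $\lambda$, one sink demands both sources. It receives
$$\mathcal B_\lambda=\{e_0\}\cup\mathcal H_\lambda\cup\bigcup_{p\in\lambda}\mathcal S_p,$$
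where $\mathcal H_\lambda$ is a chosen set of helper edges.

**Theorem 1.** Let $\mathsf A$ be a cell network, and let $(\boldsymbol\omega,\mathbf r)\ge0$ satisfy
$$R_e\ge3|\mathcal V|\,\omega_1\quad\text{for every core edge }e.\tag{1}$$
For every prime power $q$ and each $l\in\{q,c,o\}$, we have $(\boldsymbol\omega,\mathbf r)\in\mathcal R_l(\mathsf A)$ if and only if $\omega_1\le R_{e_0}$ and some $\omega_1$-load satisfies
$$\ell(\lambda)\le R(\mathcal B_\lambda)-\omega_1-\omega_2\quad\text{for all }\lambda\in\Lambda.\tag{2}$$

The complete proof is in Appendix A. The load of a port $p$ measures how much capacity of $\mathcal S_p$ is unavailable to $Y_2$. By submodularity, the three sinks of a cell force these losses to total at least $3\omega_1$. A linear code attains every split allowed by Definition 1, in all cells simultaneously.

The helper edges set the budgets in (2). By *padding at level $M$* we mean giving each core edge capacity $M$ and adding helper edges of capacities $2^iM$ for $0\le i\le\lfloor\log_2L_0\rfloor$. Using binary expansion, we put into each $\mathcal H_\lambda$ those padding edges that bring the core and padding capacity of $\mathcal B_\lambda$ to exactly $ML_0$.

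## IV. Rate Region Results for Two-source Networks

### A. A Cell System That Folds an Interval

Give each link a budget $3\varepsilon-\theta-\kappa$, where $\theta$ is a common parameter and $\kappa$ is the link's *offset*. We use three types of links, which impose
$$
\begin{aligned}
\{(v,0),(u,i)\}:&\quad \ell(u,i)\le\sigma(v)-\theta-\kappa,\\
\{(u,i)\}:&\quad \ell(u,i)\le3\varepsilon-\theta-\kappa,\\
\{(v,0)\}:&\quad \sigma(v)\ge\theta+\kappa,
\end{aligned}
$$
where $i\in\{1,2\}$.

For $m\ge1$, the *folding system* has the $4m+2$ cells
$$F_0,\dots,F_m,\qquad G_1,\dots,G_m,\qquad \alpha_0,\dots,\alpha_m,\qquad \mu_0,\dots,\mu_{m-1}.$$
Abbreviate
$$f_0=\sigma(F_0)-\theta-20,\qquad g_0=3\varepsilon-\theta-38,$$
and put $f_k=\sigma(F_k)-\theta$ and $g_k=\sigma(G_k)-\theta$ for $k\ge1$. There is one link for each of the following inequalities, with $i\in\{1,2\}$:
$$
\begin{aligned}
&\ell(\alpha_k,1)\le f_k,\qquad \ell(\alpha_k,2)\le g_k &&(0\le k\le m),\\
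&\ell(\mu_k,i)\le f_k,\qquad \ell(\mu_k,i)\le g_k &&(0\le k<m),\\
&\ell(F_{k+1},i)\le\sigma(\mu_k)-\theta &&(0\le k<m),\\
&\ell(G_{k+1},i)\le\sigma(\alpha_k)-\theta-1 &&(0\le k<m),
\end{aligned}\tag{3}
$$
$$\sigma(\alpha_m)\ge\theta+8.\tag{4}$$
Each has one of the three types above, with $\kappa\in\{0,1,8,20,38\}$.

**Lemma 3.** There is a concave piecewise linear function $\eta_m:[-2,2]\to[-4,4]$ with exactly $2^m$ pieces and the following property. For $\varepsilon=18+t$ with $|t|\le2$, and $\theta=8+\eta$, an $\varepsilon$-load satisfying (3) and (4) exists if and only if $\eta\le\eta_m(t)$.

*Proof:* Put $t_0=t$ and $t_{k+1}=2|t_k|-2$, so that $|t_k|\le2$ for all $k$. Define
$$\varphi_m(t)=\sum_{k=0}^{m-1}\frac{|t_k|+1}{4^{k+1}},\qquad \eta_m(t)=\frac{5t-2\varphi_m(t)}{4-4^{-m}}.$$
Since $0\le\varphi_m\le1$, we have $|\eta_m|\le4$.

We first count the pieces. By induction, $t_k$ maps each of the $2^k$ equal subintervals of $[-2,2]$ affinely onto $[-2,2]$. Since $|t_k|=1+t_{k+1}/2$, the function $\varphi_m$ is affine on each of the $2^m$ equal subintervals. For $Q(t)=(t^2+4)/8$, direct substitution gives
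$$Q(t_k)-\tfrac14Q(t_{k+1})=\tfrac14(|t_k|+1).$$
Hence $\varphi_m(t)=Q(t)-4^{-m}Q(t_m)$. At the endpoints of the subintervals, $t_m=\pm2$ and $Q(t_m)=1$. Thus $\varphi_m$ interpolates the strictly convex function $Q-4^{-m}$ at $2^m+1$ points. It follows that $\eta_m$ is concave with exactly $2^m$ pieces.

Next we prove necessity. Every load has $\sigma(F_0)\le2\varepsilon$. Induction using (3) gives $f_k\le\bar f_k$ and $g_k\le\bar g_k$, where
$$
\begin{aligned}
\bar f_0&=\theta+2t-2\eta, & \bar f_{k+1}&=4\min(\bar f_k,\bar g_k)-3\theta,\\
\bar g_0&=\theta+3t-2\eta, & \bar g_{k+1}&=2(\bar f_k+\bar g_k)-3\theta-2.
\end{aligned}
$$
The solution is $\bar f_k=\theta+\nu_k-t_k/2$ and $\bar g_k=\theta+\nu_k+t_k/2$, with
$$\nu_0=\tfrac52t-2\eta,\qquad \nu_{k+1}=4\nu_k-|t_k|-1.\tag{5}$$
Since $\sigma(\alpha_m)\le\bar f_m+\bar g_m$, condition (4) requires $2\nu_m+\eta\ge0$. By (5), $\nu_m=4^m(\nu_0-\varphi_m(t))$, so this requirement is exactly $\eta\le\eta_m(t)$.

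For sufficiency, take $\eta=\eta_m(t)$, since decreasing $\eta$ only increases the budgets. Set both inputs of $F_0$ to $\varepsilon$. Set every other input, in order, to the least of its upper bounds in (3). Then $f_k=\bar f_k$, $g_k=\bar g_k$, and (4) holds with equality.

It remains to check that these inputs lie in $[0,\varepsilon]$. We have $|\nu_m|=|\eta|/2\le2$. Reading (5) backwards gives $|\nu_k|\le2$ for all $k$. As $\theta\in[4,12]$, all $\bar f_k$ and $\bar g_k$ lie in $[1,15]$. Every input outside $F_0$ is one of these numbers or the average of one of them with $\theta$. Since $\varepsilon\ge16$, we have an $\varepsilon$-load. ∎

### B. The Capacity Polygon

**Theorem 2.** For every sufficiently large $N$, there are an integer $m\ge2^N/N^6$, a two-source network $\mathsf A$ of size less than $N$ with $O(m)$ sinks, and positive integer capacities $\mathbf r$ of $O(N)$ bits each, such that
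$$\mathcal C_q(\mathsf A,\mathbf r)=\mathcal C_c(\mathsf A,\mathbf r)=\mathcal C_o(\mathsf A,\mathbf r)\quad\text{for every prime power }q,$$
and this polygon has at least $2^m$ sides.

*Proof:* Let $n=N-\lceil5.5\log_2N\rceil$ and $m=2^n-1$, and take the folding system. Give the cells $F_k,G_k$ one color and the cells $\alpha_k,\mu_k$ another. List the subsets of $\{1,\dots,n\}$ in Gray code order, so that consecutive subsets differ in one element. Give all cells with subscript $k$ the $k$th subset as their address, counting from zero.

Linked cells have different colors and subscripts differing by at most one. At most four cells share an address. Lemma 2 therefore gives an $(n,2,s)$ layout with $s=2\log_2n+O(\log\log n)$.

Set $R_{e_0}=20$ and pad at level $M=60|\mathcal V|$. For each of the five offsets $\kappa$, add one helper edge of capacity $39-\kappa$, and put it in $\mathcal H_\lambda$ for the links with that offset. The network has size
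$$2+L_0+1+(\lfloor\log_2L_0\rfloor+1)+5=n+5\log_2n+O(\log\log n).$$
For large $N$, this is less than $N$, and $m\ge2^N/N^6$. The bounds on the number of sinks and on the capacities are immediate.

The sink receiving only $e_0$ forces $\omega_1\le20$ throughout $\mathcal C_o$. Thus (1) holds throughout $\mathcal C_o$, and Theorem 1 shows that the three regions coincide.

Put $\Delta=ML_0+59$. A link with offset $\kappa$ has $R(\mathcal B_\lambda)=\Delta-\kappa$. Its budget in (2) is therefore $3\varepsilon-\theta-\kappa$, where $\varepsilon=\omega_1$ and $\theta=4\omega_1+\omega_2-\Delta$. By Lemma 3, the part of the region with $16\le\omega_1\le20$ is
$$0\le\omega_2\le\Delta+8-4\omega_1+\eta_m(\omega_1-18).\tag{6}$$
The right side is positive and has $2^m$ distinct slopes. ∎

**Example 1.** The growth is already visible with tens of variables. Take $m=461$ and use no address edges. Each color has $923$ cells, which can be given distinct $6$-subsets of $12$ tag edges because $\binom{12}{6}=924$. This is a $(0,2,12)$ layout with $32$ core edges.

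Links with the same offset now use the same number of core edges. Hence one helper edge per offset suffices to make $R(\mathcal B_\lambda)=\Delta-\kappa$, without padding. The result is a $(2,38)$ IDSC instance. At these capacities, its capacity region equals the Shannon bound, is achieved by binary vector linear codes, and has at least $2^{461}>10^{138}$ sides.

### C. Consequences for Rate Region Computation

The method of [1] produces a region, converse proofs, and codes. Theorem 2 bounds the size of all three from below.

**Corollary 1.** Let $N$ be sufficiently large, and let $\mathsf A,\mathbf r,m$ be as in Theorem 2.

a) Every polyhedral cone between $\mathcal R_q(\mathsf A)$ and $\mathcal R_o(\mathsf A)$ has at least $2^m$ facets. It is not a projection of a polyhedron defined by fewer than $m$ inequalities.

b) For all but at most $2^{m/2}$ sides of the polygon, deriving the side's inequality from $\mathcal L_{\mathsf A}$ requires more than $m/(10N)$ inequalities $I(\mathcal X;\mathcal Y|\mathcal Z)\ge0$ on the network's variables.

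c) If the section of $\mathcal R_q^{N'}(\mathsf A)$ at $\mathbf r$ is the whole polygon, then $N'\ge2^{m/N^2}-2$.

*Proof:* For a), the section of such a cone at $\mathbf r$ is the polygon. Apply Lemma 1 and the fact following it.

For b), put $k=\lfloor m/(10N)\rfloor$. There are at most $8^{Nk}$ lists of $k$ such inequalities. Each list, together with $\mathcal L_{\mathsf A}$ at $\mathbf r$, projects to a planar polyhedron containing the polygon. This polyhedron has at most $2^{k+N}$ nonempty faces. Distinct sides implied by the list determine distinct faces of it. The number of sides derivable in this way is therefore at most $2^{3Nk+k+N}\le2^{m/2}$.

For c), each equation of $\mathcal L_{\mathsf A}$ sets to zero a quantity that is nonnegative on $\Gamma_N$. A positive combination of rank functions satisfies these equations only if each term does. Hence $\mathcal R_q^{N'}$ is generated by the $L$ unit capacity vectors and by vectors with entries in $\{0,\dots,N'\}$. There are at most $(N'+2)^N$ generators, and the linear span of each facet is determined by fewer than $N$ of them. Thus $2^m\le(N'+2)^{N^2}$. ∎

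Let $\Phi(N)$ be the largest number of facets of a Shannon outer bound over networks of size at most $N$. Part a) and Lemma 1 give, for large $N$,
$$\frac{2^N}{N^6}\le\log_2\Phi(N)\le N^22^N.\tag{7}$$
Part b) is also optimal up to a polynomial factor, since there are fewer than $N^22^N$ elemental inequalities.

Part c) should be compared with the values $N'\le N+4$ used in [1]. The need for huge alphabets is not itself new [16], and undecidability rules out any computable bound for general solvability [17].

The facet bound persists in the IDSC class, which [1] tabulates separately.

**Corollary 2.** For every sufficiently large $N$, there is a two-source IDSC instance of size at most $N$ for which every polyhedral cone between $\mathcal R_q$ and $\mathcal R_o$ has at least $2^{2^N/N^6}$ facets.

*Proof:* In the network of Theorem 2, let the address edges $\mathcal P$ depend on both sources. Add an edge $e_1$ and a sink that receives $\mathcal B=\mathcal P\cup\{e_0,e_1\}$ and demands both sources. Keep the old capacities, and restrict to the plane $R(\mathcal B)=\omega_1+\omega_2$. On this plane,
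$$\omega_1+\omega_2\le h(\mathcal B)\le R(\mathcal B)-I(\mathcal P;e_0).$$
Hence $I(\mathcal P;e_0)=0$, and so $I(\mathcal P;Y_1)=0$. This gives (8) in Appendix A, which is the only place where the converse uses the restriction on address edges.

The code in Appendix A also serves the new sink. Indeed, $\{e_0\}$ is the only atom in $\mathcal B$, so (10) gives dimension $R(\mathcal B)-\omega_1=\omega_2$, and $\mathcal B$ can be treated like the sets $\mathcal B_\lambda$.

For every bound, the planar section is therefore the old polygon intersected with $\omega_1+\omega_2\ge20+nM$. The upper boundary in (6) satisfies $\omega_1+\omega_2\ge ML_0+3$, so all its sides survive. ∎

## V. Embedding Linear Programs in Rate Regions

The folding system is arranged along a path. We now show that an arbitrary pattern of constraints costs only a few more edges.

**Definition 4 (Three-term system).** A three-term system of size $m$ has at most $m$ variables $x_i\in[0,1]$ and at most $m$ inequalities $z_1+z_2+z_3\ge j$. Here $j\in\{1,2,3\}$, and each $z$ is a *literal* $x_i$ or $1-x_i$, with repetitions allowed.

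For example, $x_1+x_2=x_3$ is expressed by the pair $x_1+x_2+(1-x_3)\ge1$ and $(1-x_1)+(1-x_2)+x_3\ge2$. The equation $x_1=1$ is expressed by $x_1+x_1+x_1\ge3$.

We use Beneš's rearrangement theorem [18] in the following form. For every permutation $\pi$ of $\{0,1\}^n$, there are permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2n-1}=\pi$ such that $\pi_{i-1}(a)$ and $\pi_i(a)$ differ in at most one coordinate, for all $i$ and $a$.

**Theorem 3.** Let $\Pi$ be the projection onto $x_1,\dots,x_d$ of the solution set of a three-term system of size $m\ge4$. There is a two-source network of size at most $d+\log_2m+O(\log\log m)$ with the following property. When the source rates and all but $d$ of the capacities are fixed at suitable integers, the sections of $\mathcal R_q$, $\mathcal R_c$, and $\mathcal R_o$ all equal $\Pi+\mathbb R_+^d$, for every $q$.

*Proof:* We build a cell system with $\varepsilon=1$. A *buffer* is a cell $v$ with a link $\{(v,2)\}$ of budget $0$. Its value is $x(v)=\ell(v,1)$, so $\ell(v,0)=3-x(v)$. We *tie* two buffers $u,v$ by the links $\{(u,0),(v,1)\}$ and $\{(v,0),(u,1)\}$, each of budget $3$. These hold exactly when $x(u)=x(v)$.

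For a literal $z$ in the value of a buffer, that buffer has a port $p_z$ with load $\rho_z-z$. Use port $0$ and $\rho_z=3$ for $z=x(v)$. Use port $1$ and $\rho_z=1$ for $z=1-x(v)$.

To impose $z_1+z_2+z_3\ge j$, add a cell $w$ and the links
$$\{(w,1),p_{z_1}\},\qquad\{(w,2),p_{z_2}\},\qquad\{(w,0),p_{z_3}\},$$
with budgets $\rho_{z_1}$, $\rho_{z_2}$, and $\rho_{z_3}+3-j$. They say that $\ell(w,1)\le z_1$, $\ell(w,2)\le z_2$, and $\sigma(w)+z_3\ge j$. They can be satisfied exactly when the desired inequality holds.

Next we assign addresses. Create one token for each variable and one for each occurrence of a literal, and let $n=\lceil\log_2 4m\rceil$. Place the tokens at distinct positions along a Gray code in two ways. In the first placement, the tokens belonging to each variable are consecutive. In the second, the three tokens of each inequality are consecutive. Beneš's theorem moves the first placement to the second in $2n-1$ steps without collisions.

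For each token and each of the $2n$ times, put a buffer at the token's current address. Tie the buffers of a token at consecutive times. At the initial time, tie consecutive tokens belonging to the same variable. Attach each inequality cell to the final buffers of its three tokens, and give it the address of the middle one. The buffer values of feasible loads are then exactly the solutions of the three-term system. Finally, for each $i\le d$, add a link $\{(v_i,1)\}$ with a free budget $r_i$, where $v_i$ is a buffer of $x_i$.

Each address has at most $2n+1$ cells. Each cell is linked to at most three others, so four colors suffice. Lemma 2 gives an $(n,4,s)$ layout with $s=O(\log n)$.

Pad at level $M=3|\mathcal V|$, and fix $\omega_1=R_{e_0}=1$ and $\omega_2=ML_0$. Then (1) holds. The budget in (2) is the total capacity of the non-padding edges of $\mathcal H_\lambda$. All fixed budgets lie in $\{0,\dots,5\}$, so five helper edges of capacities $1,\dots,5$ supply them. Add $d$ helper edges of capacities $r_1,\dots,r_d$ for the free budgets.

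By Theorem 1, each section consists of the vectors $(r_1,\dots,r_d)$ for which some solution has $x_i\le r_i$ for all $i\le d$. The network has size $d+n+O(\log n)$. ∎

Conversely, every section of a Shannon bound of size $N$ is a projection of a polyhedron with at most $N^22^N$ inequalities. If every such description of $\Pi+\mathbb R_+^d$ needs $m^{1-o(1)}$ inequalities, any realization therefore has $N\ge(1-o(1))\log_2m$.

## VI. Conclusions and Future Work

This paper determined the worst-case number of facets of a Shannon outer bound to be $2^{2^{N+O(\log N)}}$. This growth already occurs in two-source capacity polygons for which the Shannon bound is tight and linear codes suffice. Hence no improvement in polyhedral projection can make the explicit listing of rate regions singly exponential in $N$.

Three problems remain open: I) closing the polynomial gap in (7); II) obtaining the same growth for networks with $\mathcal R_q=\mathcal R_o$ at all capacities, without condition (1); and III) finding broad structural conditions on the sinks that guarantee $2^{\mathrm{poly}(N)}$ facets.

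## Appendix A: Complete Proof of Theorem 1

Write $\varepsilon=\omega_1$. Since $\mathcal R_q\subseteq\mathcal R_c\subseteq\mathcal R_o$, it suffices to prove the converse for $\mathcal R_o$ and achievability for $\mathcal R_q$.

### A. Converse

Let $h\in\Gamma_N$ satisfy $\mathcal L_{\mathsf A}$. Since $e_0$ determines $Y_1$,
$$0\le h(e_0|Y_1)=h(e_0)-\varepsilon\le R_{e_0}-\varepsilon.$$
In particular, $\omega_1\le R_{e_0}$. The address edges are functions of $Y_2$, so every cell $v$ satisfies
$$h(Y_1|\mathcal P_v)=\varepsilon.\tag{8}$$

Fix $v$. For a set $\mathcal X$ of local edges of its block, define
$$\delta(\mathcal X)=R(\mathcal T_v\cup\mathcal X)-h(\mathcal T_v\cup\mathcal X\,|\,Y_1,\mathcal P_v).$$
By submodularity of $h$ and the constraints $h(e)\le R_e$, this function is nonnegative, nondecreasing, and supermodular.

If $\mathcal X$ is $\{a_1,a_2\}$, $\{a_1,b_1\}$, or $\{a_2,b_2\}$, then $\mathcal D_v\cup\mathcal X$ determines $Y_1$. By (8),
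$$\delta(\mathcal X)\ge h(\mathcal T_v\cup\mathcal X|\mathcal P_v)-h(\mathcal T_v\cup\mathcal X|Y_1,\mathcal P_v)=I(Y_1;\mathcal T_v\cup\mathcal X|\mathcal P_v)=\varepsilon.$$

Define an $\varepsilon$-load by $\ell(v,i)=\min\{\varepsilon,\delta(a_i)\}$ for $i=1,2$. The last bound and monotonicity give
$$\delta(a_ib_i)-\delta(a_i)\ge\varepsilon-\ell(v,i).$$
Two applications of supermodularity now give
$$
\begin{aligned}
\delta(a_1a_2b_1b_2)&\ge\delta(a_1a_2)+[\delta(a_1b_1)-\delta(a_1)]+[\delta(a_2b_2)-\delta(a_2)]\\
&\ge3\varepsilon-\ell(v,1)-\ell(v,2)=\ell(v,0).
\end{aligned}
$$
Consequently, each of the three ports $p$ of $v$ satisfies
$$h(\mathcal S_p\setminus\mathcal P_v\,|\,Y_1,\mathcal P_v)\le R(\mathcal S_p\setminus\mathcal P_v)-\ell(p).\tag{9}$$

Now fix a link $\lambda$. By (L1), the sets $\mathcal S_p\setminus\mathcal P_v$ belonging to its ports are disjoint. Expand $h(\mathcal B_\lambda|Y_1)$ by the chain rule, taking first $e_0$, then the address and helper edges, and finally these sets. Dropping unneeded conditioning and applying (9) yields
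$$\omega_2=h(Y_2|Y_1)\le h(\mathcal B_\lambda|Y_1)\le R(\mathcal B_\lambda)-\varepsilon-\ell(\lambda).$$
This is (2).

### B. Achievability

The nonnegative triples $(\boldsymbol\omega,\mathbf r,\ell)$ satisfying (1), (2), $\omega_1\le R_{e_0}$, and the load conditions form a rational polyhedral cone. This cone is generated by integer points. Since $\mathcal R_q$ is a convex cone, we may assume that all entries are integers.

We code over a finite extension $\mathbb F$ of $\mathbb F_q$ with $|\mathbb F|>|\Lambda|+1$. Such a code is $\mathbb F_q$-linear, with all dimensions multiplied by the same factor. Source $Y_s$ consists of $\omega_s$ symbols, and edge $e$ carries $R_e$ symbols. Index the symbols of $Y_1$ by the integers in $[0,\varepsilon)$.

We share portions of $Y_1$ additively among sets of edges, as in [19], and call these sets *atoms*. The atom $\{e_0\}$ is assigned the whole interval $[0,\varepsilon)$. A cell $v$ with inputs $x=\ell(v,1)$ and $y=\ell(v,2)$ has six atoms of its own:

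| Atom $\mathcal A$ | Interval $J_{\mathcal A}$ |
|---|---|
| $\mathcal D_v$ | $[0,\min(x,y))$ |
| $\mathcal D_v\cup\{a_1\}$ | $[\min(x,y),x)$ |
| $\mathcal D_v\cup\{a_2\}$ | $[\min(x,y),y)$ |
| $\mathcal D_v\cup\{a_1,a_2\}$ | $[\max(x,y),\varepsilon)$ |
| $\mathcal D_v\cup\{a_1,b_1\}$ | $[x,\varepsilon)$ |
| $\mathcal D_v\cup\{a_2,b_2\}$ | $[y,\varepsilon)$ |

Two properties can be read from the table.

- **(P1)** For each sink of $v$, the intervals of the atoms of $v$ contained in its input partition $[0,\varepsilon)$.
- **(P2)** For each port $p$ of $v$, the intervals of the atoms of $v$ contained in $\mathcal S_p$ have total length $\ell(p)$.

For each atom $\mathcal A$, reserve $|J_{\mathcal A}|$ symbol positions on every edge of $\mathcal A$, using different positions for different atoms. By (P2), the atoms of one cell have total length $\ell(v,0)\le3\varepsilon$. Thus (1) and $\varepsilon\le R_{e_0}$ provide enough room.

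For a vector $u$ of all edge symbols, let $\Sigma_{\mathcal A}(u)\in\mathbb F^{|J_{\mathcal A}|}$ be the sum, over the edges of $\mathcal A$, of the subvectors reserved for $\mathcal A$. Let $W$ be the subspace on which all these sums vanish. Different atoms use disjoint positions. An atom not contained in an edge set $\mathcal B$ imposes no condition on the symbols in $\mathcal B$, because its sum can be corrected on an edge outside $\mathcal B$. The restriction of $W$ to $\mathcal B$ therefore has dimension
$$\dim W|_{\mathcal B}=R(\mathcal B)-\sum_{\mathcal A\subseteq\mathcal B}|J_{\mathcal A}|.\tag{10}$$

Consider $\mathcal B_\lambda$. By (L2), every atom in it other than $\{e_0\}$ belongs to a cell of $\lambda$. By (L1), an atom of such a cell lies in $\mathcal B_\lambda$ exactly when it lies in $\mathcal S_p$, where $p$ is that cell's port in $\lambda$. Hence (P2), (10), and (2) give
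$$\dim W|_{\mathcal B_\lambda}=R(\mathcal B_\lambda)-\varepsilon-\ell(\lambda)\ge\omega_2.$$

We can now choose $\omega_2$ vectors of $W$ whose restrictions to every $\mathcal B_\lambda$ are linearly independent. Choose them one at a time. At each step, each link excludes one proper subspace of $W$, and fewer than $|\mathbb F|$ proper subspaces cannot cover $W$. The chosen vectors define a linear map $E_2:\mathbb F^{\omega_2}\to W$ that remains injective after restriction to any $\mathcal B_\lambda$.

Each atom contains a non-address edge, since tags are nonempty. Select one such edge for each atom $\mathcal A$. Let $E_1(Y_1)$ place the symbols of $Y_1$ indexed by $J_{\mathcal A}$ in the positions reserved for $\mathcal A$ on that edge, with zeros elsewhere. Transmit
$$u=E_1(Y_1)+E_2(Y_2).$$

The address edges depend only on $Y_2$, as required. For every atom, $\Sigma_{\mathcal A}(u)$ is the portion of $Y_1$ indexed by $J_{\mathcal A}$. The sink receiving $e_0$ therefore recovers $Y_1$, and so does every sink of a cell, by (P1). The sink of a link reads $Y_1$ from $e_0$, subtracts $E_1(Y_1)$, and recovers $Y_2$ by injectivity. All demands are met with zero error, so $(\boldsymbol\omega,\mathbf r)\in\mathcal R_q(\mathsf A)$. ∎
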